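# LEARNING AUTOMATA POSSESSING ERGODICITY OF THE MEAN : THE LEAST VARIANCE UNDER UNRESTRICTED MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learning automaton is Ergodic in the Mean (EM) when its mean action probability evolves like the state probability of an ergodic Markov chain. In the two-action EM schemes of Thathachar and Oommen, a parameter $d$ fixes the mean at every instant, and the remaining freedom is used to reduce the variance. We determine how far this reduction can go if the automaton may remember its past. The environment is stationary, with penalty probabilities strictly between 0 and 1.

For every $0<d<1$ we construct an automaton which has exactly the prescribed mean, at every instant and in every environment, and whose variance at time $n$ is $v/n+O(n^{-2})$. The constant $v$ is explicit, and no automaton with this mean has a smaller one. For $d=0$, no automaton attains $v$ in all environments. The construction rests on an identity: the rule which chooses actions in inverse proportion to their observed penalty frequencies is exactly EM.

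For any number of actions, we describe the mean by an irreducible switching matrix $S$. If $SS^T$ is irreducible, the lower bound is attained from every initial distribution. If it is not, and the first action is fixed, the variances cannot all tend to zero in any environment.

**Index Terms :** Learning Automata, Ergodicity of the Mean, Variance Reduction, Estimator Schemes, Cramér–Rao Bound.

## I. INTRODUCTION

A learning automaton repeatedly chooses an action, is rewarded or penalized by a random environment, and revises the probabilities with which it chooses [1]. These probabilities are themselves random. Their mean shows how quickly the automaton learns, and their variance shows how far a single run may stray from the mean.

Thathachar and Oommen [2] characterized the two-action schemes whose mean obeys a Markov recursion, among those whose only memory is the action probability. Their later paper [3] treats several actions. In [2], one parameter $d$ determines the whole course of the mean. Linear and nonlinear terms are then adjusted to lower the limiting variance, for the best choice of which the sum of the penalty probabilities has to be known. The variance obtained remains positive.

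The variance can also be lowered by letting the step size decrease, or by using estimates of the penalty probabilities, as estimator automata do [4]. Neither method is designed to preserve the Markov recursion for the mean. We ask what can be achieved if that recursion must hold exactly.

**Definition I :** Let $S$ be an irreducible stochastic $R\times R$ matrix, called the *switching matrix*. For penalty probabilities $c=(c_1,\dots,c_R)$ put
$$Q=I+\operatorname{diag}(c)\,(S-I).$$
An automaton is *EM with matrix $S$* if its mean action probability vector $m(n)$ satisfies $m(n+1)=m(n)Q$ for all $n\ge0$ and all $c\in(0,1)^R$.

**Remark :** The two-action schemes of [2] have $S_{11}=S_{22}=d$, with $0\le d<1$. We call these means *EM with parameter $d$*. The form of $Q$ is forced by the boundary condition of [2], under which a reward leaves a unit probability vector unchanged. Indeed, row $i$ of $Q$ is the mean after one step from action $i$. It therefore equals $(1-c_i)e_i+c_iS_i$ for some probability vector $S_i$, where $e_i$ is the $i$th unit vector.

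We prove that every such automaton has variance at least $v_j/n-O(n^{-2})$ in its $j$th action probability. When $SS^T$ is irreducible, we attain this bound to within $O(n^{-2})$, using one automaton for all environments. Thus the mean can converge at any of the geometric rates given by $0<d<1$ while the action probability itself converges almost surely. When $SS^T$ is reducible and the first action is fixed, the mean alone forces a positive limiting variance.

The closest work outside [2,3] concerns adaptive clinical trials. Choosing treatments according to a plug-in estimate of a target proportion is known there as the sequential maximum likelihood procedure, and its asymptotic behaviour is well understood [5,6]. Hu, Rosenberger and Zhang [7] gave a Cramér–Rao bound, with the constant $v_j$, for the *fraction of trials* allotted to a treatment. Hu, Zhang and He [8] attained that bound with randomized designs. Those results prescribe the mean only in the limit, whereas we prescribe it at every instant. Our lower bound uses the same standard method. To our knowledge, the identity of Theorem II, the construction of Theorem IV and the obstructions of Theorems V and VI are new.

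Section II gives the lower bound, and Section III studies the estimator scheme. Section IV extends the scheme to other means and identifies those for which this is impossible. Section V contains a numerical illustration.

### I.1 Fundamentals

The actions are $1,\dots,R$, with $R\ge2$. At time $n=0,1,\dots$ the state of the automaton determines a probability row vector $p(n)$, from which the action $a(n)$ is drawn. Given the past and $a(n)=i$, the response is a penalty, $b(n)=1$, with probability $c_i$, and a reward, $b(n)=0$, otherwise. The rule for changing the state may be random and may use the entire past, but it does not involve $c$. The vector $p(0)$ is given, and $m(n)=E[p(n)]$.

Let $h$ be the history of actions and responses before time $n$. Let $r_i$ and $f_i$ be the numbers of rewards and penalties of action $i$ in $h$. Write $T(n)=(r_i,f_i)_{i\le R}$ for these counts and $F(n)=\sum_i f_i$. Then
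$$\Pr[h,\ a(n)=j]=w(h,j)\,L(h;c),\qquad L(h;c)=\prod_i c_i^{f_i}(1-c_i)^{r_i},\tag{1}$$
where $w(h,j)\ge0$ does not depend on $c$. Since $a(n)$ is drawn from $p(n)$, every function $G$ of the history satisfies
$$E[G(h)\,p_j(n)]=\sum_h G(h)\,w(h,j)\,L(h;c).\tag{2}$$

Let $\nu$ be the stationary vector of $S$. The matrix $Q$ is irreducible and has a positive diagonal. Hence $m(n)$ converges geometrically to its stationary vector
$$\pi_j=\frac{\nu_j/c_j}{\sum_i\nu_i/c_i}.\tag{3}$$
We write $\partial_i$ for $\partial/\partial c_i$. Constants in $O(\cdot)$ may depend on $S$, $c$ and $p(0)$.

### I.2 The Switching Automaton

The simplest automaton satisfying Definition I draws its first action from $p(0)$ and keeps an action as long as it is rewarded. After a penalty on $i$ it moves to $j$ with probability $S_{ij}$. Its actions form a Markov chain with matrix $Q$. We call it the *switching automaton* of $S$. For two actions and $d=0$ it is the play-the-winner rule [9,10].

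The next lemma combines Rao–Blackwell averaging with the device of Derman and Strauch [11] for removing dependence on the history from a control rule.

**Lemma I**

For any automaton, the conditional probability $g_j(T)=\Pr[a(n)=j\mid T(n)=T]$, defined for attainable counts $T$, does not depend on $c$. The automaton which uses $p(n)=g(T(n))$ gives $(T(n),a(n))$ the same distribution as the original, for each $n$ and $c$. It has the same mean, and $E[(p_j(n)-\pi_j)^k]$ is no larger for $k=2,4$.

**Proof :** In (1), $L$ depends on $h$ only through $T$, so it cancels from the conditional probability. If $T(n)$ has the same distribution under both automata, then so does $(T(n),a(n))$. So does $T(n+1)$, because the law of the response depends only on $a(n)$. This proves the assertion on distributions by induction. Under the original automaton, $g_j(T(n))=E[p_j(n)\mid T(n)]$. The remaining assertions follow from this and Jensen's inequality. ∎

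## II. A LOWER BOUND ON THE VARIANCE

Put $N_i(n)=\sum_{t<n}m_i(t)$, and
$$v_j=\sum_i\frac{c_i(1-c_i)}{\pi_i}\,(\partial_i\pi_j)^2 .$$
For two actions with parameter $d$ this is
$$v_1=v_2=\frac{c_1c_2\,(2-c_1-c_2)}{(c_1+c_2)^3}.$$

**Theorem I**

Every automaton which is EM with matrix $S$ satisfies
$$\operatorname{Var}[p_j(n)]\ \ge\sum_{i:\,N_i(n)>0}\frac{c_i(1-c_i)}{N_i(n)}\,\big(\partial_i m_j(n)\big)^2=\frac{v_j}{n}+O(n^{-2}).$$

**Proof :** Define
$$\xi_i(t)=\mathbf 1[a(t)=i]\,\frac{b(t)-c_i}{c_i(1-c_i)},\qquad U_i(n)=\sum_{t<n}\xi_i(t)=\partial_i\log L .$$
The $\xi_i(t)$ have conditional mean zero given the past, and are orthogonal for distinct pairs $(i,t)$. Also $E[\xi_i(t)^2]=m_i(t)/(c_i(1-c_i))$. Thus the $U_i(n)$ are centred and orthogonal, with
$$E[U_i(n)^2]=\frac{N_i(n)}{c_i(1-c_i)}.\tag{4}$$
Differentiating (2) with $G=1$ gives $\partial_i m_j(n)=E[p_j(n)U_i(n)]$. The bound is now Bessel's inequality.

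For some $\rho<1$ we have $m(t)=\pi+O(\rho^t)$, so $N_i(n)=n\pi_i+O(1)$. The rows of $\partial_iQ$ sum to zero, so $(\partial_iQ)Q^k=O(\rho^k)$. Differentiating $m(n)=p(0)Q^n$ and $\pi=\pi Q$ gives
$$\partial_i m(n)=\sum_{t<n}m(t)(\partial_iQ)Q^{n-1-t},\qquad \partial_i\pi=\sum_{k\ge0}\pi(\partial_iQ)Q^k .$$
These differ by $O(n\rho^n)$, which proves the expansion. ∎

We call an EM automaton *efficient* if $n\operatorname{Var}[p_j(n)]\to v_j$ for every $j$ and every environment. The restriction to stationary environments in Definition I is essential for efficiency, as the following corollary shows.

**Corollary I**

Consider two actions with parameter $d$, and put $\lambda=1-(1-d)(c_1+c_2)$. Suppose that the recursion for the mean, with $Q$ formed from the current penalty probabilities, also holds in every environment which changes once. Then in a stationary environment
$$\liminf_{n\to\infty}\operatorname{Var}[p_1(n)]\ \ge\ v_1\,\frac{1-\lambda}{1+\lambda}.$$

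**Proof :** Perturb $c_i$ from time $t$ onwards and differentiate the mean as above. Subtract the corresponding equation for $t+1$. This gives
$$E[p_1(n)\xi_i(t)]=\pm(1-d)\,m_i(t)\,\lambda^{n-1-t}.$$
Bessel's inequality for the whole family $\xi_i(t)$ yields
$$\operatorname{Var}[p_1(n)]\ge(1-d)^2\sum_{t<n}\lambda^{2(n-1-t)}\sum_i m_i(t)\,c_i(1-c_i).$$
The right side tends to the stated value. ∎

## III. AN ESTIMATOR SCHEME ERGODIC IN THE MEAN

Fix a positive probability vector $\nu$. Let $\hat c_i=f_i/(r_i+f_i)$ be the observed penalty frequency of action $i$. Put $\hat c_i=1$ if the action has not been tried.

The *estimator scheme* draws its first action from $p(0)$. For $n\ge1$ it uses
$$p_j(n)=\frac{\nu_j\prod_{k\ne j}\hat c_k}{\sum_i\nu_i\prod_{k\ne i}\hat c_k}.\tag{5}$$
When all the estimates are positive, this is (3) with $\hat c$ in place of $c$. For two actions and uniform $\nu$ it reads
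$$p_1(n)=\frac{\hat c_2}{\hat c_1+\hat c_2}.$$
Although the rule is nonlinear and its samples are collected adaptively, its mean obeys a linear recursion exactly.

**Theorem II**

Let $S^{\nu}$ be the matrix all of whose rows equal $\nu$. For every $p(0)$, the denominator in (5) is almost surely positive. For each $n$ and $c$, the pair $(T(n),a(n))$ has the same distribution under the estimator scheme as under the switching automaton of $S^\nu$. In particular, the estimator scheme is EM with matrix $S^\nu$.

**Proof :** By Lemma I it suffices to show that, for the switching automaton, $\Pr[a(n)=j\mid T(n)]$ is given by (5) when $n\ge1$.

If $F(n)=0$, only one action has been used, and it is kept. Its estimate is 0 and all the other estimates are 1, so (5) is correct.

Suppose $F(n)\ge1$, and cut the history after each penalty. This produces $F(n)$ completed runs, each consisting of zero or more rewards on one action followed by a penalty on that action. There is also a final open run of zero or more rewards, whose action is $a(n)$. The action of the first run is drawn from $p(0)$. Those of the later runs are drawn independently from $\nu$.

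Let $W$ be the probability that the first $F(n)$ of these draws contain each action $i$ exactly $f_i$ times. Let $K(r,g)$ be the number of ways of distributing $r$ rewards among $g$ ordered runs. Thus $K(r,g)=\binom{r+g-1}{r}$ for $g\ge1$, and $K(r,0)=\mathbf 1[r=0]$.

If $a(n)=j$, then action $j$ has $f_j+1$ runs and every other action $k$ has $f_k$ runs. Hence
$$\Pr[T(n)=T,\ a(n)=j]=L\,W\,\nu_j\,K(r_j,f_j+1)\prod_{k\ne j}K(r_k,f_k).$$
Now
$$K(r_k,f_k)=\hat c_k\,K(r_k,f_k+1).$$
For $f_k\ge1$ this is the identity $\binom{r+f-1}{r}=\frac{f}{r+f}\binom{r+f}{r}$. For $f_k=0<r_k$ both sides vanish. For $f_k=r_k=0$ both equal 1, by the convention for an untried action. Consequently
$$\Pr[T(n)=T,\ a(n)=j]=\Big(L\,W\prod_kK(r_k,f_k+1)\Big)\ \nu_j\prod_{k\ne j}\hat c_k .$$
The bracket does not depend on $j$. For attainable $T$ the sum over $j$ is positive, and dividing by that sum gives (5). ∎

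**Theorem III**

For every $p(0)$ and $c$, the estimator scheme satisfies
$$E[(p_j(n)-\pi_j)^2]=\frac{v_j}{n}+O(n^{-2}),\qquad E[(p_j(n)-\pi_j)^4]=O(n^{-2}).$$

**Proof :** By Theorem II we may compute with the counts of the switching automaton. Its pairs $(a(t),b(t))$ form a finite irreducible aperiodic chain, with stationary vector $y=(\pi_i(1-c_i),\ \pi_ic_i)_i$. The occupation counts of this chain are $T(n)$, so $E[T(n)]=ny+O(1)$.

The dominant eigenvalue of this chain is simple. Analytic perturbation therefore gives
$$E[e^{u\cdot T(n)}]=A(u)\,\mu(u)^n\,(1+O(\rho^n))$$
uniformly for complex $u$ near 0, where $A$ and $\mu$ are analytic, $A(0)=\mu(0)=1$ and $\rho<1$. Take logarithms and apply Cauchy's estimates. Every joint cumulant of $T(n)$ is then $O(n)$. For $\delta=T(n)/n-y$ it follows that
$$E[\delta_\alpha\delta_\beta\delta_\gamma]=O(n^{-2})\ \text{ for all coordinates }\alpha,\beta,\gamma,\qquad E|\delta|^4=O(n^{-2}).\tag{6}$$

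By (5), $p_j(n)$ is a bounded function of $T(n)/n$ which is smooth near $y$ and equals $\pi_j$ at $y$. Let $\psi_1$ and $\psi_2$ be the linear and quadratic terms of its Taylor expansion. Then
$$(p_j(n)-\pi_j)^2=\psi_1(\delta)^2+2\psi_1(\delta)\psi_2(\delta)+O(|\delta|^4).$$
This also holds away from $y$, since all the terms are bounded there. By (6), the last two terms have expectation $O(n^{-2})$.

The linear term is
$$\psi_1(\delta)=\sum_i\partial_i\pi_j\,\frac{f_i-c_i(r_i+f_i)}{n\pi_i}=\sum_i\partial_i\pi_j\,\frac{c_i(1-c_i)\,U_i(n)}{n\pi_i}.$$
Orthogonality, (4) and $N_i(n)=n\pi_i+O(1)$ give $E[\psi_1(\delta)^2]=v_j/n+O(n^{-2})$. The fourth moment bound follows from $|p_j(n)-\pi_j|=O(|\delta|)$ and (6). ∎

**Remarks :**

(1) For two actions and uniform $\nu$, the matrix $S^\nu$ has $d=1/2$. The rule $\hat c_2/(\hat c_1+\hat c_2)$ therefore has, at every instant, the same mean as the symmetric Linear Reward-Penalty scheme with parameter $1/2$.

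(2) This does not conflict with the necessary conditions of [2], which concern schemes that remember only $p(n)$.

(3) Theorem II gives the exact finite-sample distribution of the counts for this version of the sequential maximum likelihood procedure. They are distributed as the occupation counts of a finite Markov chain.

## IV. SCHEMES WITH A PRESCRIBED MEAN

Call two actions *linked* if their rows in $S$ have a positive entry in a common column. The matrix $SS^T$ is irreducible precisely when any two actions are joined by a chain of links. An irreducible $S$ with this property is called *strictly irreducible*, a term used in ergodic theory [12].

For two actions with parameter $d$, strict irreducibility means $d>0$. For $R\ge3$ it holds whenever all off-diagonal entries of $S$ are positive.

### IV.1 The Strictly Irreducible Case

The estimator scheme has the right limit, but in general the wrong rate. However, two EM automata with the same limit have the same mean if both start from $\pi$. We shall therefore find a random time at which the action of the switching automaton has distribution exactly $\pi$, and change schemes at that time.

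Such times are the strong stationary times of Aldous and Diaconis [13]. Lovász and Winkler [14] showed that exact stationary sampling is possible even for an unknown chain. Our rule compares rearranged sequences of outcomes, in the manner of von Neumann [15].

**Lemma II**

If $S$ is strictly irreducible, there are words $\omega^j=(\omega^j_0,\dots,\omega^j_\ell)$, $j=1,\dots,R$, with the following properties.

(a) They are rearrangements of one multiset of actions.

(b) The word $\omega^j$ begins with 1 and ends with $j$.

(c) The product $\sigma_j=\prod_{t<\ell}S(\omega^j_t,\omega^j_{t+1})$ is positive.

**Proof :** The directed graph of the positive entries of $S$ is strongly connected. Choose a closed walk which uses every edge at least $R$ times, and regard its edges as a multigraph.

Given $j$, choose a chain of linked actions $1=j_0,j_1,\dots,j_q=j$ with $q\le R-1$. Let $k_u$ be a common successor of $j_{u-1}$ and $j_u$. For each $u=1,\dots,q$, replace one copy of the edge $(j_u,k_u)$ by $(j_{u-1},k_u)$.

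Every edge is still present, and no in-degree has changed. For $j\ne1$, the out-degree of 1 has risen by one and that of $j$ has fallen by one, while the others are unchanged. For $j=1$, take $q=0$. By Euler's theorem there is a trail from 1 to $j$ which uses every edge of the multigraph exactly once.

Let $\omega^j$ list the vertices of this trail. Its letters after the first are counted by the in-degrees, which do not depend on $j$. ∎

For two actions with $d>0$, one may simply take $\omega^1=(1,2,1)$ and $\omega^2=(1,1,2)$.

**Theorem IV**

Let $S$ be strictly irreducible. For every $p(0)$ there is an automaton which is EM with matrix $S$ and satisfies, in every environment,
$$\operatorname{Var}[p_j(n)]=\frac{v_j}{n}+O(n^{-2})\quad(j=1,\dots,R),\qquad p(n)\to\pi\ \text{ almost surely}.$$
Its action probability vector can be taken to be a deterministic function of the counts $T(n)$.

**Proof :** Run the switching automaton of $S$, regarding its next action as part of its state. Put $\kappa=\min_j\sigma_j$. At each time $t=\ell,2\ell,\dots$ check whether

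- the last $\ell$ responses were all penalties, and
- $(a(t-\ell),\dots,a(t))=\omega^j$ for some $j$.

If so, declare a success with probability $\kappa\nu_j/\sigma_j$. Let $\tau$ be the time of the first success. From time $\tau$ onwards, use the estimator scheme with vector $\nu$, with fresh counts and with first action $a(\tau)$. None of these rules involves $c$.

*The action at time $\tau$.* Let $\Pi$ be the product of the penalty probabilities over the multiset in Lemma II. Condition on the past up to time $t-\ell$, with no success so far and with $a(t-\ell)=1$. The probability of a success at time $t$ with $a(t)=j$ is
$$\sigma_j\cdot\frac{\Pi}{c_j}\cdot\frac{\kappa\nu_j}{\sigma_j}=\kappa\,\Pi\,\frac{\nu_j}{c_j}.$$
This is proportional to $\pi_j$. If $a(t-\ell)\ne1$, no success can occur at $t$. Hence
$$\Pr[\tau=t,\ a(\tau)=j]=\Pr[\tau=t]\,\pi_j.\tag{7}$$

All entries of $Q^{R\ell}$ are positive. From any state at the beginning of a block of $\ell$ steps, the probability of a success within $R+1$ blocks is therefore bounded below. Thus $\Pr[\tau>n]$ decays geometrically.

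*The mean.* Compare our automaton with the switching automaton of $S$ continued for ever. Their actions at time $n$ agree on $\{\tau>n\}$. Given $\tau=t\le n$, both have an action distributed as $\pi$ at time $t$, by (7).

The switching automaton preserves this distribution because $\pi Q=\pi$. The estimator scheme preserves it by Theorem II, since $S^\nu$ and $S$ give the same vector (3). The two automata therefore have the same mean at time $n$, namely $p(0)Q^n$.

*The variance.* Apply Theorem III given $\tau$ and $a(\tau)$. This gives
$$E[(p_j(n)-\pi_j)^2]=\sum_{t\le n/2}\Pr[\tau=t]\Big(\frac{v_j}{n-t}+O(n^{-2})\Big)+O(\Pr[\tau>n/2]).$$
For $t\le n/2$ we have $0\le\frac1{n-t}-\frac1n\le\frac{2t}{n^2}$, and $E[\tau]$ is finite. The right side is therefore $v_j/n+O(n^{-2})$. In the same way, $E[(p_j(n)-\pi_j)^4]=O(n^{-2})$.

Finally, apply Lemma I. The resulting automaton depends only on the counts, is still EM, and satisfies both moment estimates as upper bounds. Theorem I supplies the matching lower bound on its variance. The fourth moments are summable, which gives almost sure convergence. ∎

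### IV.2 The Remaining Case

Suppose that $S$ is irreducible but not strictly irreducible. Let $B$ be one class of actions joined by chains of links, and let $A$ be the set of their successors under $S$. A row in $B$ has all its mass in $A$, and a row outside $B$ has none there. In terms of indicator column vectors,
$$S\,\mathbf 1_A=\mathbf 1_B .\tag{8}$$
Both $A$ and $B$ are nonempty proper subsets.

**Theorem V**

Let $S$ be irreducible but not strictly irreducible, and let $p(0)$ be a unit vector. For every automaton which is EM with matrix $S$, the sum $\sum_{j\in A}p_j(n)$ is almost surely 0 or 1 at every instant. In every environment its variance tends to $\pi(A)(1-\pi(A))>0$.

**Proof :** Equation (8) and the conclusion are unchanged when $A$ and $B$ are both replaced by their complements. We may thus assume that the first action is outside $A$.

Fix $n$. Let $F^+$ count the penalties before time $n$ on actions in $B\setminus A$, and let $F^-$ count those on actions in $A\setminus B$. Put
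$$D=F^+-F^--\mathbf 1[a(n)\in A].$$
By Definition I and (8),
$$m(t+1)\mathbf 1_A-m(t)\mathbf 1_A=m(t)\operatorname{diag}(c)(\mathbf 1_B-\mathbf 1_A).$$
The right side is the expected increment of $F^+-F^-$ at time $t$. Summing over $t<n$ gives $E[D]=0$ in every environment.

Consider the pairs $(h,j)$ with $w(h,j)>0$. Let $\mathcal P$ consist of those with $D>0$, and $\mathcal N$ of those with $D<0$. Then, identically in $c$,
$$\sum_{\mathcal P}|D|\,w\,L=\sum_{\mathcal N}|D|\,w\,L.\tag{9}$$
Suppose that one of these sets is nonempty. Then both are.

Put $c_i=\varepsilon$ on $B\setminus A$ and $c_i=1/2$ elsewhere. As $\varepsilon\to0$, each term of (9) is positive and has exact order $\varepsilon^{F^+}$. The minimum of $F^+$ therefore has the same value $\alpha$ on $\mathcal P$ and on $\mathcal N$. Similarly, the minimum of $F^-$ has the same value $\beta$ on both sets.

On $\mathcal N$ we have $F^+\le F^-$, so $\alpha\le\beta$. On $\mathcal P$ we have $F^-\le F^+-1$, so $\beta\le\alpha-1$. This is a contradiction.

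Hence $D=0$ almost surely. The history thus determines whether $a(n)\in A$, and so $\sum_{j\in A}p_j(n)$ is 0 or 1. Its mean tends to $\pi(A)$, which gives the limit of its variance. ∎

For two actions with $d=0$ and a fixed first action, the proof shows that play-the-winner is the only behaviour with the prescribed mean. The next theorem covers a random first action. Its proof evaluates the polynomial identity for the mean at penalty "probabilities" outside $[0,1]$.

**Theorem VI**

Consider a two-action automaton which is EM with $d=0$. In every environment with $c_1=c_2$ the following hold.

(a) $\liminf_{n\to\infty}\operatorname{Var}[p_1(n)]\ge(p_1(0)-\tfrac12)^2$.

(b) If $p_1(0)=\tfrac12$, then $\limsup_{n\to\infty}n\operatorname{Var}[p_1(n)]>v_1$.

**Proof :** Put $X(n)=2p_1(n)-1$ and $\lambda=1-c_1-c_2$. By (2) and Definition I,
$$\sum_h[w(h,1)-w(h,2)]\,L(h;c_1,c_2)=X(0)\lambda^n+(c_2-c_1)\sum_{k<n}\lambda^k.\tag{10}$$
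Both sides are polynomials, so (10) holds for all real $c_1,c_2$.

In the rest of the proof, $c$ denotes the common penalty probability, and expectations refer to the environment $(c,c)$. For $c\ne1/2$ put $c'=-c/(1-2c)$. At the point $(c',c')$ we have $\lambda=(1-2c)^{-1}$ and
$$L(h;c',c')=(-1)^{F(n)}(1-2c)^{-n}L(h;c,c).$$
Evaluating (10) there gives
$$E[(-1)^{F(n)}X(n)]=X(0).\tag{11}$$

Next define
$$U(n)=\frac{f_2-f_1}{c}-\frac{r_2-r_1}{1-c},\qquad V(n)=\frac{f_1-f_2}{c}+\frac{r_1-r_2}{1-c}.$$
The operator $\partial_2-\partial_1$ annihilates $\lambda$. It multiplies $L$ by $U(n)$ at $(c,c)$, and by $(1-2c)V(n)$ at $(c',c')$. Applying it to (10) at these two points gives
$$E[U(n)X(n)]=E[(-1)^{F(n)}V(n)X(n)]=\gamma_n,\qquad \gamma_n=2\sum_{k<n}(1-2c)^k\to\frac1c.\tag{12}$$
Equations (11) and (12) extend to $c=1/2$ by continuity.

By (11), $E[X(n)^2]\ge X(0)^2$. Since $E[X(n)]\to0$, part (a) follows.

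For part (b), we have $E[X(n)]=0$ and $4v_1=(1-c)/c$. Suppose, on the contrary, that
$$\limsup_{n\to\infty} nE[X(n)^2]\le\frac{1-c}{c}.$$
By (4), $E[U(n)^2]=n/(c(1-c))$. Projecting $X(n)$ on $U(n)$ and using (12), we obtain
$$X(n)=\frac{\gamma_n\,c(1-c)}{n}\,U(n)+Z(n),\qquad E[Z(n)^2]=o(1/n).\tag{13}$$

The increment of $V$ at time $t$ is bounded and has conditional mean $2X(t)$. Hence $V(n)$ is $2\sum_{t<n}X(t)$ plus a martingale with bounded increments. Our supposition and the triangle inequality in $L^2$ give $E[V(n)^2]=O(n)$. By the Cauchy–Schwarz inequality,
$$E[(-1)^{F(n)}V(n)Z(n)]\to0.$$

Let $u_n=E[(-1)^{F(n)}U(n)V(n)]$. Because the two penalty probabilities are equal, $b(n)$ is independent of the past and $E[(-1)^{b(n)}]=1-2c$. The increments of $U$ and $V$ are bounded, and their $L^2$ norms at time $n$ are $O(\sqrt n)$. Therefore
$$u_{n+1}=(1-2c)u_n+O(\sqrt n),$$
and so $u_n=O(\sqrt n)$.

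Substituting (13) into the second expectation in (12) now gives $\gamma_n=O(n^{-1/2})+o(1)$. This contradicts $\gamma_n\to1/c$. ∎

**Corollary II**

(a) For an irreducible $S$, efficient EM automata exist for all initial distributions if and only if $S$ is strictly irreducible.

(b) For two actions with parameter $d\in[0,1)$ and any given initial distribution, an efficient EM automaton exists if and only if $d>0$.

**Proof :** Part (a) follows from Theorems IV and V, and part (b) from Theorems IV and VI. ∎

## V. A NUMERICAL ILLUSTRATION

Take the environment $c_1=0.2$, $c_2=0.8$ used in [2], with $d=1/2$ and $p_1(0)=1/2$. The prescribed mean is $m_1(n)=0.8-0.3\cdot2^{-n}$. Enumerating the first two steps of the rule $\hat c_2/(\hat c_1+\hat c_2)$ gives the following exact distribution.

| $p_1(2)$ | 0 | 1/3 | 1/2 | 2/3 | 1 |
|---|---|---|---|---|---|
| Probability | 0.03 | 0.12 | 0.25 | 0.12 | 0.48 |

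Its mean is $0.725=m_1(2)$, as Theorem II requires.

The Linear Reward-Penalty scheme with this mean has limiting variance $0.16/3\approx0.053$, by the formula quoted in [2]. This equals the bound of Corollary I. The estimator scheme has variance $0.16/n+O(n^{-2})$.

## VI. CONCLUSIONS

In a stationary environment, and with unrestricted memory, the variance reduction begun in [2] can be carried to the Cramér–Rao limit without altering the mean at any instant. This holds for every strictly irreducible switching matrix, and in particular for every two-action parameter $0<d<1$. The automata need no knowledge of the environment. They do give up exact tracking of a changing environment, and Corollary I shows that in the two-action case this is unavoidable.

For the other irreducible switching matrices, a fixed first action forces a positive limiting variance. With a random first action, we have ruled out efficiency for these matrices only when there are two actions. In that case we have not decided whether, from a uniform start, the variance can tend to zero in all environments without being efficient.
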